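# A Characterization of Maximal Monotone Operators with Closed Convex Domain Which Holds Exactly in Reflexive Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a real Banach space and let $M:X\rightrightarrows X^*$ have a nonempty closed convex domain, possibly without relative interior points. For reflexive $X$ we prove that $M$ is maximal monotone exactly when it is monotone, convex-valued and demiclosed, and the recession cone of each nonempty value is the normal cone to the domain. This statement fails in every nonreflexive space. It holds in all Banach spaces for cyclically monotone mappings. Both positive results extend to domains lying between a closed convex set and its nonempty quasi-relative interior, whereas near convexity of the domain is insufficient already in $\ell_2$. For closed convex domains we also give a characterization, valid in every Banach space, by a weak form of Cesari's property (Q).

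**Mathematics Subject Classification (2020):** 47H05, 47H04, 46B10.

**Key words:** maximal monotone, demiclosed, quasi-relative interior, reflexivity, Baire category, property (Q).

## 1 Introduction

Let $X$ be a real Banach space, let $M:X\rightrightarrows X^*$ have a nonempty domain, and set $D:=\operatorname{cl}\operatorname{dom}M$. For $X=\mathbb R^q$, Löhne [11, Theorem 3.4] proved that maximal monotonicity amounts to five conditions:

(i) $M$ is monotone;

(ii$_0$) $\operatorname{dom}M$ is nearly convex, that is, it lies between a convex set and its closure;

(iii) all values of $M$ are convex;

(iv) each nonempty value $M(x)$ has the normal cone $N_D(x)$ as its recession cone;

(v) $M$ has a closed graph.

In a Banach space we read (v) as demiclosedness. Conditions (i), (iii), (iv) and (v) then remain necessary. The question is when they are sufficient, so that maximality can be verified without examining extensions of $M$.

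Voisei [18] extended Löhne's theorem to Banach spaces for domains with nonempty relative interior. For domains with interior points, Borwein and Yao [5] showed how to reconstruct a maximal monotone mapping from its values on a dense set. These assumptions exclude the positive cone of $L^p(0,1)$, $1\le p<\infty$, and all infinite-dimensional compact convex sets. The criteria known to us for such domains need further structure, such as hemicontinuity [14], weak\* upper semicontinuity [16], linearity [1], or a convex representative function [17]. The proofs in [5, 11, 18] depend on bounds supplied by interior points. These bounds also yield Cesari's property (Q), which fails in general [3].

We remove the interior assumption in reflexive spaces and show that it cannot be removed in any other Banach space. In place of (ii$_0$) we use a condition (ii), stated in Section 3. It holds if $\operatorname{dom}M$ is closed and convex. It also holds if $D$ is convex and has a nonempty quasi-relative interior contained in $\operatorname{dom}M$. In $\mathbb R^q$ it is equivalent to (ii$_0$). Our main results are the following.

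- Suppose that (ii) holds and that $X$ is reflexive or $M$ is cyclically monotone. Then $M$ is maximal monotone if and only if it satisfies (i), (iii), (iv) and (v) (Theorem 3.5).
- Every nonreflexive Banach space carries a mapping with closed convex domain which satisfies (i) to (v) and is not maximal monotone (Theorem 3.9).

In infinite dimensions (ii) is a hypothesis: it does not follow from maximality. It cannot be weakened to (ii$_0$), even in $\ell_2$ (Proposition 3.10).

The method has two further consequences. In a separable space, a maximal monotone mapping covered by Theorem 3.5, whose domain has dense affine hull, is generated by its single-valued part (Theorem 3.6). In a reflexive space, the sum of two maximal monotone mappings with the same closed convex domain is maximal as soon as it is demiclosed (Corollary 3.7). Finally, for closed convex domains, a weak form of property (Q) in place of (iii) and (v) gives a characterization in all Banach spaces (Theorem 3.11).

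To prove Theorem 3.5 we compare $M$ with a maximal monotone extension and apply Baire's theorem to the closure of the set where the two differ. The example in Theorem 3.9 is built from a nonlinear version of Gossez's operator [9]. It does not use the recent counterexamples of Yang [19] and Boţ [6], which concern the sum theorem and the convexity of $D$.

## 2 Preliminaries

We write $B^*$ for the closed unit ball of $X^*$. Topological notions refer to the norm unless stated otherwise. For a nonempty convex set $K\subset X^*$, the support function is $\sigma_K(v):=\sup_{x^*\in K}\langle x^*,v\rangle$, $v\in X$, and the recession cone is
$$K_\infty:=\{n\in X^*\mid K+tn\subset K\ \text{for all } t\ge0\}.$$
If $K$ is closed, $K_\infty$ contains the direction of every ray in $K$.

A mapping $M$ is *demiclosed* if $x^*\in M(x)$ whenever $x_\alpha\to x$ and $(x_\alpha^*)$ is a bounded net with $x_\alpha^*\in M(x_\alpha)$ which converges weak\* to $x^*$. Maximal monotone mappings are demiclosed and have weak\* closed convex values. By the Banach–Alaoglu theorem, $\{x\mid M(x)\cap P\neq\emptyset\}$ is closed if $M$ is demiclosed and $P$ is weak\* compact.

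Let $D\subset X$ be nonempty, closed and convex. Its *normal cone* at $x\in D$ is
$$N_D(x):=\{n\in X^*\mid \langle n,y-x\rangle\le0\ \text{for all } y\in D\}.$$
The *quasi-relative interior* $\operatorname{qri}D$ consists of those $x\in D$ for which $N_D(x)$ is a linear subspace. It is nonempty if $X$ is separable, and it equals the relative interior whenever the latter is nonempty [4]. For $c\in D$ we set
$$D_c:=\{x\in D\mid \langle n,x-c\rangle=0\ \text{for all } n\in N_D(x)\}.$$
Clearly $\operatorname{qri}D\subset D_c$. Every normal at a point of $D_c$ is also a normal at $c$. Hence $D_c=\operatorname{qri}D$ if $c\in\operatorname{qri}D$. For $j\in\mathbb N$ let
$$N^j(x):=\{n\in N_D(x)\cap jB^*\mid\langle n,x-c\rangle\ge1\},\qquad S_j:=\{x\in D\mid N^j(x)\ne\emptyset\}.\tag{1}$$
The mappings $N^j$ are demiclosed and have weak\* compact convex values. Thus the sets $S_j$ are closed, and they increase to $D\setminus D_c$.

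We use the Brøndsted–Rockafellar theorem [13, Theorem 3.17], in which $\partial_\varepsilon f$ denotes the $\varepsilon$-subdifferential.

**Lemma 2.1** *Let $f$ be proper, convex and lower semicontinuous on $X$, let $\varepsilon,\lambda>0$ and $x^*\in\partial_\varepsilon f(x)$. Then there is $(y,y^*)\in\operatorname{gph}\partial f$ with $\|y-x\|\le\lambda$ and $\|y^*-x^*\|\le\varepsilon/\lambda$.*

The next result is due to James [10].

**Lemma 2.2** *If $X$ is not reflexive, there are $(e_m)_{m\ge0}$ in $X$ and $(f_n)_{n\ge0}$ in $X^*$ with $\|e_m\|\le1$ and $\|f_n\|\le2$ such that $\langle f_n,e_m\rangle=1$ for $n\le m$ and $\langle f_n,e_m\rangle=0$ for $n>m$.*

We call a maximal monotone mapping $A$ *admissible* if $X$ is reflexive or $A$ is the subdifferential of a proper lower semicontinuous convex function. Positive multiples of admissible mappings are admissible. Every admissible mapping is *quasidense* [15, Theorems 7.4 and 7.5]: for all $(p,p^*)\in X\times X^*$,
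$$\inf_{(y,y^*)\in\operatorname{gph}A}\Big(\tfrac12\|y-p\|^2+\tfrac12\|y^*-p^*\|^2+\langle y^*-p^*,y-p\rangle\Big)=0.\tag{2}$$
The following extension result is classical; its reflexive case goes back to Debrunner and Flor [8]. We include a proof for convenience.

**Proposition 2.3** *Let $M$ be monotone with $\emptyset\ne\operatorname{dom}M\subset D$, where $D$ is closed and convex. If $X$ is reflexive or $M$ is cyclically monotone, then $M$ has an admissible extension $A$ with $\operatorname{dom}A\subset D$.*

**Proof.** By theorems of Rockafellar (see [13]), a cyclically monotone $M$ is contained in $\partial f$ for some proper lower semicontinuous convex $f$, and such subdifferentials are maximal monotone. Take $A:=\partial(f+\iota_D)$, where $\iota_D$ is the indicator function of $D$.

Let $X$ be reflexive. Choose $A$ maximal among the monotone extensions of $M$ with domain in $D$. We show that every point monotonically related to $A$ belongs to $\operatorname{gph}A$. After a translation, this point is $(0,0)$.

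Let $A'$ be a maximal monotone extension of $A$ and put $C_k:=\{x\mid\operatorname{dist}(x,D)\le1/k\}$. As $\operatorname{dom}A'$ meets $\operatorname{int}C_k$, the extension $A'+N_{C_k}$ of $A$ is maximal monotone [14, Theorem 1]. By (2) its graph contains a point $(y_k,y_k^*)$ with
$$\tfrac12\|y_k\|^2+\tfrac12\|y_k^*\|^2+\langle y_k^*,y_k\rangle\le\tfrac1k.$$
For all $(a,a^*)\in\operatorname{gph}A$, monotonicity yields
$$\tfrac12\|y_k\|^2+\tfrac12\|y_k^*\|^2\le\tfrac1k-\langle y_k^*,a\rangle-\langle a^*,y_k\rangle+\langle a^*,a\rangle .$$
So the sequence is bounded. The weak limit $(y,y^*)$ of a subsequence satisfies $y\in D$ and
$$0\le\tfrac12\|y\|^2+\tfrac12\|y^*\|^2+\langle y^*,y\rangle\le\langle y^*-a^*,y-a\rangle$$
for all $(a,a^*)\in\operatorname{gph}A$. Hence $(y,y^*)\in\operatorname{gph}A$, and the middle term vanishes. Since $(0,0)$ is related to $A$, we have $\langle y^*,y\rangle\ge0$. Thus $(y,y^*)=(0,0)$. □

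For a set-valued map $G$ from $X$ into a dual Banach space, the *upper $\mathcal C$-limit* of [11] takes the form
$$\limsup_{y\to x}G(y):=\bigcap_{\delta>0}\operatorname{cl}^{*}\operatorname{co}\bigcup_{\|y-x\|<\delta}G(y),$$
where $\operatorname{cl}^*$ is the weak\* closure. The map $G$ has *property (Q)* if this set is contained in $G(x)$ for every $x$. Property (Q) implies that $G$ is demiclosed and convex-valued.

Even a normal cone mapping may lack property (Q). Let $D$ be the positive cone of $L^2(0,1)$ and divide $(0,1)$ into $k$ intervals $I$ of equal length. Then $-k\chi_I\in N_D(1-\chi_I)$, and these $k$ normals have the average $-1$. Hence $-1\in\limsup_{y\to1}N_D(y)$, although $N_D(1)=\{0\}$.

## 3 Results

We first prove two auxiliary statements. One produces support points of a convex set with prescribed signs of the supporting functional. The other shows that a support point of $A(x)$ can be approached within $\operatorname{gph}A$ from the corresponding direction.

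**Proposition 3.1** *Let $K\subset X^*$ be weak\* closed and convex, and let $x^*\in K$. Let $L\subset X^*$ be nonempty, weak\* compact and convex, with $L\cap K_\infty=\emptyset$. If $U$ is an open set containing $x^*+\mathbb R_+L$, then there are $z^*\in K\cap U$ and $v\in X$ such that*
$$\langle z^*,v\rangle=\sigma_K(v)\qquad\text{and}\qquad\langle l,v\rangle>0\quad\text{for all } l\in L.$$

**Proof.** The set $\{t\ge0\mid(x^*+tL)\cap K\ne\emptyset\}$ contains $0$ and is closed by compactness. It is also bounded. Otherwise $x^*+t_kl_k\in K$ with $t_k\to\infty$ and $l_k\in L$. A weak\* cluster point $l\in L$ of $(l_k)$ then satisfies $x^*+tl\in K$ for all $t\ge0$, so $l\in K_\infty$.

Let $\tau$ be the maximum of this set and choose $p^*\in(x^*+\tau L)\cap K$. Then $p^*\in U$. For $\delta>0$ the set $p^*+\delta L$ lies in $x^*+(\tau+\delta)L$, so it is disjoint from $K$. Separation gives $v_0\in X$ with
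$$\sigma_K(v_0)<\langle p^*,v_0\rangle+\delta\min_{l\in L}\langle l,v_0\rangle .$$
The minimum is positive because $p^*\in K$. We scale $v_0$ so that it equals $1$. Then $p^*\in\partial_\delta\sigma_K(v_0)$.

By Lemma 2.1 there are $v$ and $z^*\in\partial\sigma_K(v)$ with $\|v-v_0\|\le\sqrt\delta$ and $\|z^*-p^*\|\le\sqrt\delta$. Since $K$ is weak\* closed and convex, $z^*\in K$ and $\langle z^*,v\rangle=\sigma_K(v)$. For small $\delta$ we have $z^*\in U$ and $\langle l,v\rangle\ge1-\sqrt\delta\,\|l\|>0$ for all $l$ in the bounded set $L$. □

Descriptions of the faces of $A(x)$ by directional limits were obtained, under geometric assumptions on $X$, by Nguyen and Khanh [12]. We need the following version.

**Proposition 3.2** *Let $A$ be admissible, $z^*\in A(x)$ and $\langle z^*,v\rangle=\sigma_{A(x)}(v)$. Then there are $v_k\to v$ and $z_k^*\to z^*$ with $z_k^*\in A(x+v_k/k)$.*

**Proof.** Apply (2) to $A/k$ at the point $(x+v/k,z^*/k)$ and multiply by $k^2$. This gives $w_k\in X$ and $w_k^*\in X^*$ with $z^*+w_k^*\in A(x+(v+w_k)/k)$ and
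$$\tfrac12\|w_k\|^2+\tfrac12\|w_k^*\|^2+\langle w_k^*,w_k\rangle\le\tfrac1k .$$
By monotonicity, $\langle w_k^*,v+w_k\rangle\ge0$. Therefore
$$\tfrac12\|w_k\|^2+\tfrac12\|w_k^*\|^2\le\tfrac1k+\langle w_k^*,v\rangle .\tag{3}$$
Thus both sequences are bounded, and every weak\* cluster point of $(z^*+w_k^*)$ belongs to $A(x)$. By the assumption on $z^*$, this implies $\limsup_k\langle w_k^*,v\rangle\le0$. Now (3) gives $w_k\to0$ and $w_k^*\to0$. □

Let $A$ be admissible and let $D:=\operatorname{cl}\operatorname{dom}A$ be convex. We call $M$ a *saturated part* of $A$ if $\operatorname{gph}M\subset\operatorname{gph}A$, $M$ is demiclosed and convex-valued, and $M(x)+N_D(x)\subset M(x)$ for all $x\in\operatorname{dom}M$. In the next two lemmas $M$ is a saturated part of $A$, and
$$F:=\operatorname{cl}\{x\in X\mid M(x)\neq A(x)\}\subset D.$$

**Lemma 3.3** *Let $x^*\in A(x)$. Let $L\subset X^*$ be nonempty, weak\* compact and convex, with*
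$$L\cap N_D(x)=\emptyset,\qquad (x^*+\mathbb R_+L)\cap M(x)=\emptyset.\tag{4}$$
*Then there are $v_k\to v$ in $X$ such that $x+v_k/k\in F$ for large $k$ and $\langle l,v\rangle>0$ for all $l\in L$.*

**Proof.** Monotonicity gives $(A(x))_\infty\subset N_D(x)$. So Proposition 3.1 applies with $K=A(x)$ and $U=X^*\setminus M(x)$. It yields $v$ and $z^*\in A(x)\setminus M(x)$. The points $(x+v_k/k,z_k^*)\in\operatorname{gph}A$ from Proposition 3.2 converge to $(x,z^*)\notin\operatorname{gph}M$. As $\operatorname{gph}M$ is closed, they eventually lie outside it. □

The following lemma is the key step.

**Lemma 3.4** *For every $c\in D$, the sets $F\cap\operatorname{dom}M$ and $F\setminus D_c$ are meagre in $F$.*

**Proof.** The set $\operatorname{dom}M$ is the union of the closed sets $E_j:=\{x\mid M(x)\cap jB^*\ne\emptyset\}$. The set $D\setminus D_c$ is the union of the closed sets $S_j$ from (1). Let $V$ be an open set meeting $F$. It suffices to show that $V\cap F$ is contained in no $E_j$ and in no $S_j$. Choose $x\in V$ and $x^*\in A(x)\setminus M(x)$.

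(A) Suppose that $V\cap F\subset E_j$. Then $P:=M(x)\cap jB^*$ is nonempty, weak\* compact and convex. We check (4) for $L:=x^*-P$. Let $m\in P$. If $x^*-m\in N_D(x)$, then $x^*\in m+N_D(x)\subset M(x)$. If $x^*+t(x^*-m)\in M(x)$ for some $t\ge0$, then $x^*\in M(x)$ by convexity. Both are impossible.

Take $v_k\to v$ from Lemma 3.3. For large $k$ we have $x+v_k/k\in V\cap F$, so there is $m_k\in M(x+v_k/k)\cap jB^*$. Let $m$ be a weak\* cluster point of $(m_k)$. Demiclosedness gives $m\in P$. Since $A$ is monotone, $\langle x^*-m_k,v_k\rangle\le0$. In the limit we get $\langle x^*-m,v\rangle\le0$, which contradicts $x^*-m\in L$.

(B) Suppose that $V\cap F\subset S_j$. We check (4) for $L:=-N^j(x)$. Let $n\in N^j(x)$. Then $\langle-n,c-x\rangle\ge1$, so $-n\notin N_D(x)$. Moreover, $x^*-tn\in M(x)$ with $t\ge0$ would imply $x^*\in M(x)+N_D(x)\subset M(x)$.

Again take $v_k\to v$ from Lemma 3.3. For large $k$ there is $n_k\in N^j(x+v_k/k)$, and a weak\* cluster point $n$ of $(n_k)$ lies in $N^j(x)$. Since $x\in D$, we have $\langle n_k,-v_k\rangle\le0$. In the limit we get $\langle-n,v\rangle\le0$, which contradicts $-n\in L$. □

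We now state our conditions precisely. Let $M:X\rightrightarrows X^*$ have a nonempty domain and let $D:=\operatorname{cl}\operatorname{dom}M$.

(i) $M$ is monotone;

(ii) $D$ is convex, and $D_c\subset\operatorname{dom}M$ for some $c\in D$;

(iii) every value $M(x)$ is convex;

(iv) $(M(x))_\infty=N_D(x)$ for all $x\in\operatorname{dom}M$;

(v) $M$ is demiclosed.

A closed convex domain satisfies (ii) with any $c$. If $D$ is convex and $\operatorname{qri}D\neq\emptyset$, then (ii) means that $\operatorname{qri}D\subset\operatorname{dom}M$. In $\mathbb R^q$ this is near convexity, so the next theorem contains the sufficiency part of [11, Theorem 3.4].

**Theorem 3.5** *Let $M$ satisfy* (ii)*, and suppose that $X$ is reflexive or $M$ is cyclically monotone. Then $M$ is maximal monotone if and only if it satisfies* (i)*,* (iii)*,* (iv) *and* (v)*.*

**Proof.** Necessity is standard. For (iv), monotonicity gives $(M(x))_\infty\subset N_D(x)$, and the reverse inclusion holds because $M+N_D$ is a monotone extension of $M$.

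For sufficiency, take $A$ from Proposition 2.3. Then $\operatorname{cl}\operatorname{dom}A=D$, and $M$ is a saturated part of $A$. By (ii),
$$F=(F\cap\operatorname{dom}M)\cup(F\setminus D_c).$$
By Lemma 3.4 the complete metric space $F$ is meagre in itself. Baire's theorem gives $F=\emptyset$, that is, $M=A$. □

The same lemmas give a counterpart of the reconstruction theorem of [5] for domains without interior.

**Theorem 3.6** *Let $X$ be separable and let $A$ be admissible. Suppose that $D:=\operatorname{cl}\operatorname{dom}A$ is convex with dense affine hull and that $\operatorname{qri}D\subset\operatorname{dom}A$. If a saturated part $M$ of $A$ agrees with $A$ at all points where $A(x)$ is a singleton, then $M=A$.*

**Proof.** Choose $c\in\operatorname{qri}D$, so that $D_c=\operatorname{qri}D$. On this set $N_D(x)=\{0\}$, because the affine hull of $D$ is dense. Suppose that $F\ne\emptyset$. By Lemma 3.4 the set $G:=(F\cap D_c)\setminus\operatorname{dom}M$ is residual in $F$. For $x\in G$ the set $A(x)$ has at least two elements.

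For $j\in\mathbb N$, rationals $\alpha<\beta$ and $w$ in a fixed countable dense subset of $X$, consider
$$P:=\{x^*\in jB^*\mid\langle x^*,w\rangle\ge\beta\},\qquad Q:=\{x^*\in jB^*\mid\langle x^*,w\rangle\le\alpha\},$$
and the closed set $Z:=\{x\mid A(x)\text{ meets both }P\text{ and }Q\}$. These countably many sets $Z$ cover $G$. By Baire's theorem one of them contains a nonempty set $V\cap F$ with $V$ open.

Choose $x\in V\cap G$ and $x^*\in A(x)\cap P$, and put $L:=x^*-(A(x)\cap Q)$. Since $0\notin L$ and $M(x)=\emptyset$, condition (4) holds. Take $v_k\to v$ from Lemma 3.3. For large $k$ there is $q_k\in A(x+v_k/k)\cap Q$, and $\langle x^*-q_k,v_k\rangle\le0$. A weak\* cluster point $q$ of $(q_k)$ satisfies $x^*-q\in L$ and $\langle x^*-q,v\rangle\le0$, a contradiction. □

Theorem 3.5 also yields a sum rule without any interior condition.

**Corollary 3.7** *Let $X$ be reflexive and let $A_1,A_2$ be maximal monotone with closed convex domains $C_1,C_2$. Suppose that $D:=C_1\cap C_2\ne\emptyset$ and*
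$$N_D(x)=\operatorname{cl}\big(N_{C_1}(x)+N_{C_2}(x)\big)\quad\text{for all } x\in D,$$
*which is automatic if $C_1\subset C_2$. Then $A_1+A_2$ is maximal monotone if and only if it is demiclosed.*

**Proof.** Necessity is clear. Suppose that $M:=A_1+A_2$ is demiclosed. It satisfies (i), (ii) and (iii). For $x\in D$ the cone $(M(x))_\infty$ is closed, contains $N_{C_1}(x)+N_{C_2}(x)$, and is contained in $N_D(x)$ by monotonicity. So (iv) holds and Theorem 3.5 applies. □

We turn to nonreflexive spaces. The next inequality is a discrete version, with an error term, of the monotonicity of convex rank-based rewards in mean field games observed by Bayraktar and Zhang [2, Remark 3.4].

**Lemma 3.8** *Let $\Phi:[0,\infty)\to\mathbb R$ be concave, nondecreasing and continuously differentiable. For a nonincreasing sequence $(t_n)_{n\ge1}$ with limit $\varepsilon\ge0$, put*
$$\mu_n:=t_n-t_{n+1},\qquad a_n:=\int_0^1\Phi(t_{n+1}+\theta\mu_n)\,d\theta .$$
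*If $\bar\varepsilon,\bar\mu_n,\bar a_n$ belong to a second such sequence $(\bar t_n)$, then*
$$\sum_{n\ge1}(a_n-\bar a_n)(\mu_n-\bar\mu_n)\ge-\tfrac12\Phi'(0)(\varepsilon-\bar\varepsilon)^2 .$$

**Proof.** Let $W(\alpha,\beta):=\int_\beta^\alpha(\Phi(\tau)-\Phi(\beta))\,d\tau$. Then $0\le W(\alpha,\beta)\le\frac12\Phi'(0)(\alpha-\beta)^2$. Along $\alpha=t_{n+1}+\theta\mu_n$, $\beta=\bar t_{n+1}+\theta\bar\mu_n$, concavity gives
$$\frac{dW}{d\theta}=(\Phi(\alpha)-\Phi(\beta))\mu_n-\Phi'(\beta)(\alpha-\beta)\bar\mu_n\le(\Phi(\alpha)-\Phi(\beta))(\mu_n-\bar\mu_n).$$
Integrate over $\theta\in[0,1]$ and sum over $n$. The series in the statement converges absolutely and is at least $W(t_1,\bar t_1)-W(\varepsilon,\bar\varepsilon)$. □

**Theorem 3.9** *For a Banach space $X$ the following statements are equivalent.*

(a) *$X$ is reflexive.*

(b) *Every $M:X\rightrightarrows X^*$ satisfying* (i) *to* (v) *is maximal monotone.*

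(c) *Every $M:X\rightrightarrows X^*$ with nonempty closed convex domain satisfying* (i)*,* (iii)*,* (iv) *and* (v) *is maximal monotone.*

**Proof.** Theorem 3.5 shows that (a) implies (b), and (c) is a special case of (b). Let $X$ be nonreflexive. We construct a counterexample to (c).

(A) *The domain.* Take $(e_m)$ and $(f_n)$ from Lemma 2.2, put $g:=f_0-f_1$, and define the convex set
$$D:=\Big\{se_0+\sum_{n\ge1}\mu_ne_n\ \Big|\ 0\le s\le1,\ \mu_n\ge0,\ \sum_{n\ge1}\mu_n=1\Big\}.$$
The coefficients of $x\in D$ are unique and depend continuously on $x$, since
$$s=\langle g,x\rangle,\qquad z_n:=\sum_{m\ge n}\mu_m=\langle f_n,x\rangle\quad(n\ge1).$$

The set $D$ is closed. Indeed, if $x^i\in D$ and $x^i\to x$, then $s^i$ converges and $z_n^i$ converges uniformly in $n$. The limit $(z_n)$ is a nonincreasing null sequence with $z_1=1$. So the probability vectors $\mu^i$ converge coordinatewise to a probability vector, and hence in $\ell_1$. Thus $x\in D$.

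(B) *A monotone map on $D$.* Let $\varphi(t):=-(\max\{1-t,0\})^2$. For $k\ge1$ put
$$I_k:=[2^{-k},2^{1-k}],\quad d_k(s):=2^{k+1}\operatorname{dist}(s,I_k),\quad\eta_k:=\frac{8^{-k}}{4k},\quad\Phi_k(t):=k\varphi(t/\eta_k).$$
For $x\in D$ and $n\ge1$ let
$$a_n^k(x):=\int_0^1\Phi_k\big(\eta_kd_k(s)+z_{n+1}+\theta\mu_n\big)\,d\theta .$$
These numbers lie in $[-k,0]$, are nonincreasing in $n$, and depend continuously on $x$. Hence the series
$$T_k(x):=a_1^k(x)f_1+\sum_{n\ge2}\big(a_n^k(x)-a_{n-1}^k(x)\big)f_n$$
converges absolutely in $X^*$. We have $\langle T_k(x),e_0\rangle=0$ and $\langle T_k(x),e_n\rangle=a_n^k(x)$ for $n\ge1$.

Apply Lemma 3.8 with $t_n=\eta_kd_k(s)+z_n$. Since $\Phi_k'(0)=2k/\eta_k$, we obtain for $x,\bar x\in D$
$$\langle T_k(x)-T_k(\bar x),x-\bar x\rangle\ge-k\eta_k\big(d_k(s)-d_k(\bar s)\big)^2\ge-2^{-k}(s-\bar s)^2.\tag{5}$$
Moreover, $T_k(x)=0$ whenever $d_k(s)\ge1$. This holds for all $k$ if $s=0$, and for all large $k$ if $s>0$. Thus
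$$T(x):=sg+\sum_{k\ge1}T_k(x)$$
is well defined on $D$ and vanishes when $s=0$. By (5), $T$ is monotone.

(C) *An extension which is large for small $s>0$.* Put $A(x):=\emptyset$ outside $D$ and
$$A(x):=\{x^*\in X^*\mid\langle x^*-T(y),x-y\rangle\ge0\ \text{for all } y\in D\},\qquad x\in D.$$
Then $T(x)\in A(x)$, and (iii), (iv) and (v) follow directly from the definition. Given $x^*\in A(x)$ and $\bar x^*\in A(\bar x)$, we add the two inequalities for $y=(x+\bar x)/2$. This shows that $A$ is monotone. We claim that
$$\|x^*\|\ge k/4\quad\text{whenever } x^*\in A(x)\text{ and } s\in I_k.\tag{6}$$

Let $n$ be the least index with $\mu_n>0$. For $m>n$ and $0<\rho<\mu_n$ the point $y:=x+\rho(e_m-e_n)$ lies in $D$. Therefore
$$2\|x^*\|\ge\langle x^*,e_n-e_m\rangle\ge\langle T(y),e_n-e_m\rangle=\sum_{i\ge1}\big(a_n^i(y)-a_m^i(y)\big)\ge a_n^k(y)-a_m^k(y).$$
Let $\rho\to0$ and then $m\to\infty$. Since $d_k(s)=0$, we have $a_m^k(x)\to\Phi_k(0)=-k$. Hence $2\|x^*\|\ge a_n^k(x)+k$. By the choice of $n$ we have $z_{n+1}+\theta\mu_n=1-(1-\theta)\mu_n\ge\theta$, so
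$$a_n^k(x)\ge\int_0^1\Phi_k(\theta)\,d\theta=-k\eta_k/3\ge-k/2.$$
This proves (6).

(D) *The counterexample.* Define $M$ with domain $D$ by
$$M(x):=\begin{cases}A(x)&\text{if } s>0,\\ -g+N_D(x)&\text{if } s=0.\end{cases}$$
Let $s=0$. Then $0\in A(x)$ and $-g\in N_D(x)$, so $M(x)\subset A(x)$. On the other hand, $g\notin N_D(x)$, because $x+e_0\in D$. Hence $0\notin M(x)$. Thus $M$ is monotone and not maximal. It clearly satisfies (iii) and (iv).

To verify (v), let $x_\alpha\to x$ and let $x_\alpha^*\in M(x_\alpha)$ be a bounded net with weak\* limit $x^*$. If $s>0$, then $x^*\in A(x)=M(x)$. If $s=0$, then (6) forces $s_\alpha=0$ eventually. Since $N_D$ is demiclosed, we again obtain $x^*\in M(x)$. □

Next we show that near convexity cannot replace (ii). For compact $D\subset\ell_2$ with dense affine hull, no dense $F_\sigma$ subset of $\operatorname{qri}D$ can take the place of $\operatorname{qri}D$.

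**Proposition 3.10** *Let $D\subset\ell_2$ be compact and convex with dense affine hull, and let $C\subset\operatorname{qri}D$ be an $F_\sigma$ set which is dense in $D$. Then there is a single-valued $M$ with $C\subset\operatorname{dom}M\subset D$ which satisfies* (i)*,* (iii)*,* (iv)*,* (v) *and property* (Q)*, but is not maximal monotone.*

For example, take $D=\{x\mid|x_n|\le2^{-n}\text{ for all }n\}$ and the convex set $C=\bigcup_{0<t<1}tD$.

**Proof.** Fix $c\in C$. The compact sets $S_j$ from (1) increase to $D\setminus\operatorname{qri}D$. Write $C$ as an increasing union of compact sets $C_j$. Choose $\psi_j:D\to[0,1]$, Lipschitz with constant $\lambda_j\ge1$, equal to $0$ on $C_j$ and to $1$ on $S_j$. Put $\kappa_j:=2^j\lambda_j^2$. By compactness there are distinct standard unit vectors $u_0,u_1,\dots$ with $\kappa_j|\langle u_j,x\rangle|\le2^{-j}$ for all $x\in D$ and $j\ge1$. Define
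$$M(x):=x+\sum_{j\ge1}\big(\psi_j(x)+\kappa_j\langle u_j,x\rangle\big)u_j$$
for those $x\in D$ with $\sum_j\psi_j(x)^2<\infty$.

Then $C\subset\operatorname{dom}M\subset\operatorname{qri}D$. Since $N_D=\{0\}$ on $\operatorname{qri}D$, condition (iv) holds. For $x,y\in\operatorname{dom}M$, with $h:=x-y$ and $h_j:=\langle u_j,h\rangle$, we have
$$\langle M(x)-M(y),h\rangle\ge\|h\|^2+\sum_{j\ge1}\big(\kappa_jh_j^2-\lambda_j\|h\||h_j|\big)\ge\|h\|^2\Big(1-\sum_{j\ge1}\frac{\lambda_j^2}{4\kappa_j}\Big)\ge0 .$$

Each coordinate in the formula for $M$ is a continuous function on all of $D$. Hence any $x^*\in\limsup_{y\to x}M(y)$ has the coordinates which this formula gives at $x$. As $x^*\in\ell_2$, it follows that $x\in\operatorname{dom}M$ and $x^*=M(x)$. This proves (Q), and with it (iii) and (v).

Finally, $\langle M(x),u_0\rangle=\langle x,u_0\rangle$ is bounded, so $M$ is not surjective. But in a Hilbert space every maximal monotone mapping with bounded domain is surjective [7, Chapter II]. □

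In [11, Corollary 3.5], property (Q) replaces (iii) and (v). The example in Section 2 shows that (Q) is too strong in infinite dimensions. We weaken it by keeping track of the pairing. For $x,y\in X$ let
$$G_x(y):=\{(y^*,\langle y^*,y-x\rangle)\mid y^*\in M(y)\}\subset X^*\times\mathbb R,$$
and consider the condition

(vi) $x^*\in M(x)$ whenever $(x^*,0)\in\limsup_{y\to x}G_x(y)$.

Property (Q) implies (vi), and (vi) implies (iii) and (v). Condition (vi) can be viewed as a local form of the representability used in [17].

**Theorem 3.11** *Let $X$ be any Banach space and let $\operatorname{dom}M=D$ be nonempty, closed and convex. Then $M$ is maximal monotone if and only if it satisfies* (i)*,* (iv) *and* (vi)*.*

**Proof.** (A) Let $M$ be maximal monotone. Only (vi) needs a proof. If $(a,a^*)\in\operatorname{gph}M$, $\|y-x\|<\delta$ and $(y^*,r)\in G_x(y)$, then monotonicity gives
$$r+\langle y^*-a^*,x-a\rangle\ge\langle a^*,y-x\rangle\ge-\delta\|a^*\|.$$
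The resulting inequality for $(y^*,r)$ passes to weak\* closed convex hulls. So $(x^*,0)\in\limsup_{y\to x}G_x(y)$ implies $\langle x^*-a^*,x-a\rangle\ge0$ for all $(a,a^*)\in\operatorname{gph}M$. Thus $x^*\in M(x)$.

(B) For the converse we need a standard fact of Bishop–Phelps type. If $x_0\in D$ and $p\notin D$, then there are $y\in D$ and $n\in N_D(y)$ with
$$\|y-x_0\|\le2\|p-x_0\|,\qquad\langle n,p-y\rangle>0.\tag{7}$$
Indeed, let $f:=\|\cdot-p\|+\iota_D$ and $\varepsilon:=\|p-x_0\|$. Then $0\in\partial_\varepsilon f(x_0)$. Lemma 2.1 with $\lambda=2\varepsilon$ gives $y$ and $u^*\in\partial f(y)$ with $\|u^*\|\le\frac12$. By the subdifferential sum rule, $u^*=w^*+n$ with $n\in N_D(y)$ and $\langle w^*,y-p\rangle=\|y-p\|$. Hence $\langle n,p-y\rangle\ge\frac12\|y-p\|>0$.

(C) Assume (i), (iv) and (vi), and let $(x,x^*)$ be monotonically related to $M$. By (iv), $\langle n,x-y\rangle\le0$ for all $y\in D$ and $n\in N_D(y)$. So (7) shows that $x\in D$.

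Suppose that $x^*\notin M(x)$. By (vi) and separation there are $\delta>0$, $v\in X$ and $\tau\in\mathbb R$ such that
$$\langle y^*-x^*,v\rangle-\tau\langle y^*,y-x\rangle\le-1\quad\text{if } y^*\in M(y),\ \|y-x\|<\delta.\tag{8}$$
Let $t>0$ satisfy $t\tau\le1$ and $2t\|v\|<\delta$. For $y\in D$ with $\|y-x\|<\delta$ and $n\in N_D(y)$, conditions (iv) and (8) give $\langle n,v\rangle\le\tau\langle n,y-x\rangle$. Therefore
$$\langle n,x+tv-y\rangle\le(t\tau-1)\langle n,y-x\rangle\le0.$$
By (7), with $x_0=x$, this implies $x+tv\in D$. Take $y^*\in M(x+tv)$. Then $\langle y^*-x^*,v\rangle\ge0$, and (8) yields
$$-1\ge(1-t\tau)\langle y^*-x^*,v\rangle-t\tau\langle x^*,v\rangle\ge-t\tau\langle x^*,v\rangle .$$
This is false for small $t$. □
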